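# Semi-discrete Gromov-Wasserstein Distances: A Short Proof of the Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rioux, Goldfeld, and Kato found the limit distribution of the empirical quadratic Gromov-Wasserstein (GW) distance when one population is finitely supported. We give a short proof of their theorem. One projected gradient step shows that an increment of the squared GW distance lies between two increments of ordinary optimal transport costs, and it locates the two cost functions. The limit law then follows from Kantorovich duality and compactness. The empirical measures are never centered, and optimal plans need not be unique. The resulting theorem is stronger: it requires only that the other population have compact, connected support. We also recover the parametric convergence rate and the existence of Gromov-Monge maps.

## 1 Introduction

The Gromov-Wasserstein (GW) distance of Mémoli [7] compares two distributions through their pairwise distances. For compactly supported probability measures $\mu_0$ on $\mathbb R^{d_0}$ and $\mu_1$ on $\mathbb R^{d_1}$, its quadratic version is defined by

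$$\mathsf D(\mu_0,\mu_1)^2=\min_{\pi\in\Pi(\mu_0,\mu_1)}J(\pi),\qquad J(\pi)=\iint k(w,w')\,d\pi(w)\,d\pi(w'),\tag{1}$$

where $\Pi(\mu_0,\mu_1)$ is the set of couplings, $w=(x,y)$, and $k(w,w')=(\|x-x'\|^2-\|y-y'\|^2)^2$. We call the problem semi-discrete (SDGW) when $\mu_1$ has finite support.

The main result of Rioux, Goldfeld, and Kato [9, Theorem 5] is the limit distribution of the empirical SDGW distance. Their proof differentiates a variational formula from [18], which expresses $\mathsf D^2$ through a family of optimal transport (OT) problems. That formula requires centered marginals, so changing the weights of a marginal also moves its support. The motion is controlled using extended potentials, expansions of their translates, convergence of their gradients, and uniqueness and stability of OT plans, all uniformly over the family.

We avoid these steps by applying the inequality

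$$F(m+u)\le F(m)+\langle\nabla F(m),u\rangle+\|u\|^2$$

to $J$, viewed as a quadratic form $F$ in finitely many moments of the coupling. Minimizing the right side over the couplings of the perturbed marginals produces an exact OT plan for a nearby cost. This gives a comparison between GW and OT that holds for arbitrary marginals (Proposition 1). Using it once in each direction proves the limit theorem (Theorem 4).

Beyond basic facts about weak convergence, the proof uses two outside results: Kantorovich duality and the central limit theorem for a Lipschitz parametric class. It needs neither the density for $\mu_0$ nor the condition on the atoms of $\mu_1$ assumed in [9]. Under those assumptions, expanding one polynomial puts the limit in the form given there (Corollary 1).

**Literature review.** The extended version [10] of [9] also treats the semi-discrete case through the centered variational formula and uniqueness of OT plans. For two finitely supported marginals, [11] obtains limit laws for general kernels using perturbation theory for quadratic programs. It expresses them through potentials for the first variation of $J$, as we do. Variational formulas beyond the quadratic Euclidean case appear in [8, 11].

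The closest argument to ours is the local duality of Leung, Okada, and Wong [6]. They linearize $J$ at an optimal plan, apply Kantorovich duality, and remove the quadratic remainder by taking many small steps between the two pairs of marginals. This gives convergence rates for general exponents, and the first assertion of our Proposition 1 is an analogue of their Proposition 2.1. We instead keep the quadratic term in the minimization. One step then suffices, and it also locates the cost function, which is what a limit law requires.

Several ingredients are known. The quadratic upper bound is the descent lemma for gradient methods [1]. The low-rank structure of squared distances is used for GW computation in [12, 13]. Uniqueness of semi-discrete potentials under connected support appears in [15, Example 3], and we include a proof. Our treatment of OT increments is the usual envelope argument for optimal values [14]; see [2] for semi-discrete OT and [5] for varying costs. For Gromov-Monge maps beyond the semi-discrete setting, see [3, 4].

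## 2 Notation and preliminaries

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. For a probability measure $\rho$, write $\rho(f)=\int f\,d\rho$ and $M_2(\rho)=\rho(\|\cdot\|^2)$. A $\rho$-Brownian bridge $G_\rho$ is a centered Gaussian process, indexed by functions, with covariance $\mathrm{Cov}_\rho(f,g)$. We always take tight versions.

Throughout, $\mathcal X=\mathrm{spt}(\mu_0)$ is compact and $\mathcal Y=\mathrm{spt}(\mu_1)=\{y^{(1)},\dots,y^{(N)}\}$. Let $\mathfrak P=\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$ be the set of pairs $\nu=(\nu_0,\nu_1)$ of probability measures on these sets, with the weak topology. Put $\mu=(\mu_0,\mu_1)$.

Since $\mathsf D$ is translation invariant, we place the origins at the population means, so that $\mu_0$ and $\mu_1$ have mean zero. No such condition is imposed on other elements of $\mathfrak P$.

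### 2.1 Optimal transport

For a continuous cost $c$ on $\mathcal X\times\mathcal Y$ and $\psi:\mathcal Y\to\mathbb R$, let $\psi^c(x)=\min_{y\in\mathcal Y}\{c(x,y)-\psi(y)\}$. Kantorovich duality [17, Theorem 5.10] states that, for $\nu\in\mathfrak P$,

$$\mathsf{OT}_c(\nu):=\min_{\pi\in\Pi(\nu)}\pi(c)=\max_{\psi:\mathcal Y\to\mathbb R}\{\nu_0(\psi^c)+\nu_1(\psi)\}.\tag{2}$$

If $\psi$ is a maximizer, we call $(\psi^c,\psi)$ optimal potentials. Replacing $\psi$ by $\min_{x\in\mathcal X}\{c(x,\cdot)-\psi^c(x)\}$ decreases neither $\psi$ nor $\psi^c$. After subtracting a constant, we therefore obtain a maximizer with $\psi(y^{(1)})=0$ and $\|\psi\|_\infty\le2\|c\|_\infty$.

For any optimal plan $\pi$ and any maximizer $\psi$,

$$\psi^c(x)+\psi(y)=c(x,y)\quad\text{on }\mathrm{spt}(\pi),\tag{3}$$

because the right side minus the left is continuous, nonnegative, and has zero integral.

### 2.2 Gromov-Wasserstein distance

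Let $\Pi^\star(\nu)$ be the set of minimizers of $J$ on $\Pi(\nu)$. It is nonempty, since $J$ is weakly continuous and $\Pi(\nu)$ is compact.

Set $v(w)=(1,\|x\|^2-\|y\|^2,\sqrt2x,\sqrt2y)$, and let $S$ be the symmetric orthogonal matrix acting by $(a,b,x,y)\mapsto(b,a,-x,y)$. Then $v(w)^\intercal Sv(w')=\|x-x'\|^2-\|y-y'\|^2$. With $h=vv^\intercal$ and $Q\theta=S\theta S$, it follows that

$$k(w,w')=\langle h(w),Qh(w')\rangle,\qquad J(\pi)=\langle\pi(h),Q\pi(h)\rangle.\tag{4}$$

The operator $Q$ acts on square matrices of order $d_0+d_1+2$. It is self-adjoint and has norm one.

For such a matrix $\theta$, define the cost $\ell_\theta=\langle\theta,h\rangle$ and write $\mathsf{OT}_\theta=\mathsf{OT}_{\ell_\theta}$. The first variation of $J$ at $\pi$ belongs to this family:

$$c_\pi:=2\int k(\cdot,w')\,d\pi(w')=\ell_{\theta_\pi},\qquad\text{where }\theta_\pi=2Q\pi(h).$$

Let $H=\max_{\mathcal X\times\mathcal Y}\|h\|$, and consider the compact sets

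$$\Theta=\{\theta:\|\theta\|\le6H\},\qquad\Psi=\{\psi:\mathcal Y\to\mathbb R:\psi(y^{(1)})=0,\ \|\psi\|_\infty\le12H^2\}.$$

Write $\varphi_{\theta,\psi}=\psi^{\ell_\theta}$. By Section 2.1, for $\theta\in\Theta$ and $\nu\in\mathfrak P$,

$$\mathsf{OT}_\theta(\nu)=\max_{\psi\in\Psi}U_\nu(\theta,\psi),\qquad U_\nu(\theta,\psi):=\nu_0(\varphi_{\theta,\psi})+\nu_1(\psi).\tag{5}$$

The definition of $\varphi_{\theta,\psi}$ as a minimum gives

$$\|\varphi_{\theta,\psi}-\varphi_{\theta',\psi'}\|_\infty\le H\|\theta-\theta'\|+\|\psi-\psi'\|_\infty.\tag{6}$$

Thus the functions $U_\nu$ share a Lipschitz constant. Since $U_\nu(\theta,\psi)$ is weakly continuous in $\nu$, the map $\nu\mapsto U_\nu$ is continuous from $\mathfrak P$ to $\mathcal C(\Theta\times\Psi)$ with the supremum norm.

## 3 Structural properties

The following comparison is the main tool of the paper.

**Proposition 1** (Comparison with OT)**.** *Let $\nu,\rho\in\mathfrak P$ and $\epsilon=\sup_{\theta\in\Theta}|\mathsf{OT}_\theta(\rho)-\mathsf{OT}_\theta(\nu)|$. Then $|\mathsf D(\rho)^2-\mathsf D(\nu)^2|\le\epsilon$. Moreover, for every $\pi\in\Pi^\star(\nu)$ there is $\theta\in\Theta$ such that*

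$$\mathsf D(\rho)^2-\mathsf D(\nu)^2\le\mathsf{OT}_\theta(\rho)-\mathsf{OT}_\theta(\nu)\qquad\text{and}\qquad\|\theta-\theta_\pi\|^2\le8\epsilon.$$

The proof is in Appendix A.1. Allowing $\theta$ to differ slightly from $\theta_\pi$ is what removes the quadratic remainder. The size of that difference will not matter, as long as it tends to zero with $\epsilon$.

Connectedness is used only through the next fact, proved in Appendix A.2.

**Proposition 2** (Uniqueness of potentials; cf. [15])**.** *If $\mathcal X$ is connected, then for every continuous cost $c$ the maximizer in (2) for $\mathsf{OT}_c(\mu)$ is unique up to an additive constant.*

When $\mathcal X$ is connected, we write $\psi_\theta$ for the unique maximizer of $U_\mu(\theta,\cdot)$ on $\Psi$. We denote the resulting optimal potentials at $\theta=\theta_\pi$ by $(\varphi_\pi,\psi_\pi)$.

These two propositions are the only structural facts needed for the limit theorem. To relate it to [9], define, for $\boldsymbol A\in\mathbb R^{d_0\times d_1}$ and $\pi\in\Pi(\mu)$,

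$$c_{\boldsymbol A}(x,y)=-4\|x\|^2\|y\|^2-32x^\intercal\boldsymbol Ay,\qquad\Phi(\boldsymbol A)=32\|\boldsymbol A\|^2+\mathsf{OT}_{c_{\boldsymbol A}}(\mu),\qquad\boldsymbol A_\pi=\tfrac12\int xy^\intercal d\pi.$$

Let $(\varphi^{\boldsymbol A},\psi^{\boldsymbol A})$ be any optimal potentials for $\mathsf{OT}_{c_{\boldsymbol A}}(\mu)$. The minimum defining $\varphi^{\boldsymbol A}$ makes sense on all of $\mathbb R^{d_0}$.

**Theorem 1** (Minimizers and Gromov-Monge maps; cf. [9, 18])**.**

1. *A matrix $\boldsymbol A$ minimizes $\Phi$ and $\pi$ is optimal for $\mathsf{OT}_{c_{\boldsymbol A}}(\mu)$ if and only if $\pi\in\Pi^\star(\mu)$ and $\boldsymbol A=\boldsymbol A_\pi$.*

2. *Suppose that $\mu_0$ is absolutely continuous and $y\mapsto(\|y\|,\boldsymbol Ay)$ is injective on $\mathcal Y$. Then $c_{\boldsymbol A}(x,\cdot)-\psi^{\boldsymbol A}$ has a unique minimizer $T_{\boldsymbol A}(x)$ for $\mu_0$-almost every $x$, and the plan $\pi_{\boldsymbol A}$ induced by $T_{\boldsymbol A}$ is the only optimal plan for $\mathsf{OT}_{c_{\boldsymbol A}}(\mu)$. If also $\boldsymbol A$ minimizes $\Phi$, then $\pi_{\boldsymbol A}$ solves (1) and $\boldsymbol A=\frac12\int xT_{\boldsymbol A}(x)^\intercal d\mu_0(x)$.*

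The first point follows by completing a square, as in [18]. The second, which is Theorem 2 of [9], follows from (3). See Appendix A.3.

## 4 Statistical properties

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences from $\mu_0$ and $\mu_1$. Write $\hat\mu^n=(\hat\mu_{0,n},\hat\mu_{1,n})$ for the empirical measures of their first $n$ terms.

### 4.1 Sample complexity

The first assertion of Proposition 1 gives the rate in [9, Theorem 3].

**Theorem 2.** *Let $R=\max\{\mathrm{diam}(\mathcal X),\mathrm{diam}(\mathcal Y)\}$. For a universal constant $C$,*

$$\mathbb E\big|\mathsf D(\hat\mu^n)^2-\mathsf D(\mu)^2\big|\le CR^4\sqrt{\frac{N+d_0d_1}{n}}.$$

*If $\mathsf D(\mu)>0$, then $\mathbb E|\mathsf D(\hat\mu^n)-\mathsf D(\mu)|$ is at most the same quantity divided by $\mathsf D(\mu)$.*

The proof, in Appendix A.4, counts the parameters in (5). This result is not used below.

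### 4.2 Limit distribution theory

We start with a deterministic statement. It plays the role of [9, Theorem 4], with perturbations measured through $U_\nu$.

**Theorem 3** (Stability of SDGW)**.** *Suppose that $\mathcal X$ is connected. Let $\nu^n\to\mu$ in $\mathfrak P$ and $t_n\downarrow0$, and assume that $\eta_n:=(U_{\nu^n}-U_\mu)/t_n\to\eta$ in $\mathcal C(\Theta\times\Psi)$. Then*

$$\frac{\mathsf D(\nu^n)^2-\mathsf D(\mu)^2}{t_n}\longrightarrow\min_{\pi\in\Pi^\star(\mu)}\eta(\theta_\pi,\psi_\pi).$$

For the upper bound, we apply Proposition 1 at an optimal plan for $\mu$. For the lower bound, we apply it at an optimal plan for $\nu^n$; see Appendix A.5. The central limit theorem for $U_{\hat\mu^n}$ then gives the main result (Appendix A.6).

**Theorem 4** (Semi-discrete GW limit distribution)**.** *If $\mu_0$ has compact, connected support and $\mu_1$ has finite support, then*

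$$\sqrt n\big(\mathsf D(\hat\mu^n)^2-\mathsf D(\mu)^2\big)\xrightarrow{d}\min_{\pi\in\Pi^\star(\mu)}\big\{G_{\mu_0}(\varphi_\pi)+G_{\mu_1}(\psi_\pi)\big\},$$

*where $G_{\mu_0}$ and $G_{\mu_1}$ are independent tight Brownian bridges.*

Under the hypotheses of [9], we can write this limit using

$$f_i(z)=2\int\|z-z'\|^4d\mu_i(z')-4M_2(\mu_{1-i})\|z\|^2,\qquad i=0,1.$$

**Corollary 1** (Theorem 5 of [9])**.** *Suppose that $\mu_0$ is absolutely continuous, that $\mathcal X$ has negligible boundary and connected interior, and that the atoms of the centered measure $\mu_1$ have distinct norms. Then*

$$\sqrt n\big(\mathsf D(\hat\mu^n)^2-\mathsf D(\mu)^2\big)\xrightarrow{d}G_{\mu_0}(f_0)+G_{\mu_1}(f_1)+\min_{\boldsymbol A\in\operatorname{argmin}\Phi}\big\{G_{\mu_0}(L_0^{\boldsymbol A})+G_{\mu_1}(L_1^{\boldsymbol A})\big\},$$

*where*

$$L_0^{\boldsymbol A}(x)=\varphi^{\boldsymbol A}(x)-\mathbb E_{\mu_0}[\nabla\varphi^{\boldsymbol A}(X)]^\intercal x,\qquad L_1^{\boldsymbol A}(y)=\psi^{\boldsymbol A}(y)+8\,\mathbb E_{\pi_{\boldsymbol A}}[\|X\|^2Y]^\intercal y.$$

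The proof is in Appendix A.7.

**Remark 1** (Comparison with the printed statement)**.** Two corrections to the formulas displayed in [9, Theorem 4] are incorporated above. First, the functions $f_i$ are those of [9, Proposition 4]. Second, the linear term in $L_1^{\boldsymbol A}$ has coefficient $+8$, where [9] prints $-8$. The discrepancy comes from the proof of Lemma 8 there, in which the translations $\tau_t$ and $\tau_{-t}$ are interchanged. The plus sign agrees with the discrete formula in [10, Theorem 2].

The remaining differences do not affect the limit law. For uncentered populations, one composes the functions above with translation by the means, and obtains those of [9] up to constants. The ball to which [9] restricts $\boldsymbol A$ contains every minimizer of $\Phi$, since $\|\boldsymbol A_\pi\|\le\frac12\sqrt{M_2(\mu_0)M_2(\mu_1)}$. The choice of index classes for the bridges is discussed in Appendix B.

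## 5 Conclusion

A single comparison between GW and OT gives both the convergence rate and the limit distribution of the empirical SDGW distance. The proofs of Theorems 3 and 4 use the kernel only through (4), with $h$ continuous and finite dimensional and $Q$ self-adjoint of norm at most one. Every symmetric polynomial kernel has this form, with $h$ a rescaled list of monomials. The two theorems therefore also hold for the minimum in (1) with kernel $(\|x-x'\|^p-\|y-y'\|^p)^q$, for any positive even integers $p$ and $q$.

## A Proof of main results

The complete proof of Theorem 4 consists of A.1, A.2, A.5, and A.6.

### A.1 Proof of Proposition 1

Fix $\pi\in\Pi^\star(\nu)$. Choose $\gamma\in\Pi(\rho)$ so that $u=\gamma(h)-\pi(h)$ minimizes $\langle\theta_\pi,u\rangle+\|u\|^2$ over the compact convex set $\{\gamma'(h)-\pi(h):\gamma'\in\Pi(\rho)\}$. The gradient at the minimizer is $\theta=\theta_\pi+2u$. It lies in $\Theta$, because $\|\theta_\pi\|\le2H$ and $\|u\|\le2H$.

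First-order optimality gives $\langle\theta,\gamma'(h)-\gamma(h)\rangle\ge0$ for every $\gamma'\in\Pi(\rho)$. In other words, $\gamma(\ell_\theta)=\mathsf{OT}_\theta(\rho)$. Also $\pi(\ell_\theta)\ge\mathsf{OT}_\theta(\nu)$, since $\pi\in\Pi(\nu)$. By (4) and $\langle u,Qu\rangle\le\|u\|^2$,

$$\begin{aligned}\mathsf D(\rho)^2-\mathsf D(\nu)^2&\le J(\gamma)-J(\pi)=\langle\theta_\pi,u\rangle+\langle u,Qu\rangle\\&\le\langle\theta,u\rangle-\|u\|^2\\&\le\mathsf{OT}_\theta(\rho)-\mathsf{OT}_\theta(\nu)-\|u\|^2.\end{aligned}\tag{7}$$

Hence the left side is at most $\epsilon$. Exchanging $\nu$ and $\rho$ shows that it is at least $-\epsilon$. Now (7) gives $\|u\|^2\le2\epsilon$, that is, $\|\theta-\theta_\pi\|^2\le8\epsilon$. □

### A.2 Proof of Proposition 2

Let $\psi,\tilde\psi$ be maximizers and let $\pi$ be an optimal plan. By (3),

$$(\psi^c-\tilde\psi^c)(x)=(\tilde\psi-\psi)(y)\quad\text{for }(x,y)\in\mathrm{spt}(\pi).$$

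The compact set $\mathrm{spt}(\pi)$ projects onto both $\mathcal X$ and $\mathcal Y$. The continuous function $\psi^c-\tilde\psi^c$ therefore takes at most $N$ values on the connected set $\mathcal X$, so it is constant. Then $\tilde\psi-\psi$ is constant too. □

### A.3 Proof of Theorem 1

Let $(X,Y)\sim\pi\in\Pi(\mu)$, and put

$$a_\pi=8\,\mathbb E[\|Y\|^2X],\qquad b_\pi=8\,\mathbb E[\|X\|^2Y],\qquad\kappa_\pi=4\,\mathbb E[\|X\|^2\|Y\|^2].$$

By definition,

$$c_\pi(x,y)=2\,\mathbb E\|x-X\|^4+2\,\mathbb E\|y-Y\|^4-4\,\mathbb E\big[\|x-X\|^2\|y-Y\|^2\big].$$

Expanding the last product and using $\mathbb EX=0$ and $\mathbb EY=0$ gives

$$c_\pi(x,y)=c_{\boldsymbol A_\pi}(x,y)+\big(f_0(x)+a_\pi^\intercal x\big)+\big(f_1(y)+b_\pi^\intercal y\big)-\kappa_\pi.\tag{8}$$

For every $\boldsymbol A$ we have $\pi(c_{\boldsymbol A})=-\kappa_\pi-64\langle\boldsymbol A,\boldsymbol A_\pi\rangle$. Since $J(\pi)=\frac12\pi(c_\pi)$, integrating (8) yields $J(\pi)=C_\mu-\kappa_\pi-32\|\boldsymbol A_\pi\|^2$, where $C_\mu=\frac12(\mu_0(f_0)+\mu_1(f_1))$. Consequently,

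$$C_\mu+32\|\boldsymbol A\|^2+\pi(c_{\boldsymbol A})=J(\pi)+32\|\boldsymbol A-\boldsymbol A_\pi\|^2.$$

The two conditions in point 1 describe the pairs $(\boldsymbol A,\pi)$ minimizing the left and right sides, respectively. They are therefore equivalent.

Under the hypotheses of point 2, $c_{\boldsymbol A}(\cdot,y)-c_{\boldsymbol A}(\cdot,y')$ is a nonconstant polynomial whenever $y\ne y'$. Its level sets are Lebesgue null, so $T_{\boldsymbol A}(x)$ is unique for $\mu_0$-almost every $x$. By (3), every optimal plan is concentrated on the graph of $T_{\boldsymbol A}$, and hence equals $\pi_{\boldsymbol A}$. The last assertion follows from point 1. □

### A.4 Proof of Theorem 2

The case $R=0$ is trivial, and by scaling we may assume $R=1$. The populations are centered, so their supports lie in the unit balls and $1\le H\le6$.

Given $\theta\in\Theta$, obtain $\theta'\in\Theta$ by setting to zero the two diagonal blocks that are paired with $2xx^\intercal$ and $2yy^\intercal$ in $\langle\theta,h\rangle$. The contribution of these blocks to $\pi(\ell_\theta)$ depends only on the marginals of $\pi$. Proposition 1 and (5) thus give

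$$\begin{aligned}|\mathsf D(\hat\mu^n)^2-\mathsf D(\mu)^2|\le{}&12H\big(\|(\hat\mu_{0,n}-\mu_0)(xx^\intercal)\|+\|(\hat\mu_{1,n}-\mu_1)(yy^\intercal)\|\big)\\&+\sup_{\theta',\psi}|(U_{\hat\mu^n}-U_\mu)(\theta',\psi)|.\end{aligned}$$

Each of the two Frobenius norms has second moment at most $1/n$.

The pairs $(\theta',\psi)$ lie in a space of dimension at most

$$(d_0+d_1+2)^2-d_0^2-d_1^2+N\le14d_0d_1+N.$$

In the norm $H\|\theta'\|+2\|\psi\|_\infty$, they lie in the ball of radius $30H^2$. By (6), $\varphi_{\theta',\psi}(x)+\psi(y)$ is 1-Lipschitz in this norm, and it vanishes at $(\theta',\psi)=0$. Lemma 1 in Appendix B bounds the expected supremum by a universal multiple of $\sqrt{(N+d_0d_1)/n}$.

For the last assertion, use $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$. □

### A.5 Proof of Theorem 3

Write

$$\Delta_n=\frac{\mathsf D(\nu^n)^2-\mathsf D(\mu)^2}{t_n},\qquad W_n(\theta)=\frac{\mathsf{OT}_\theta(\nu^n)-\mathsf{OT}_\theta(\mu)}{t_n}.$$

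By (5), the quantity $\epsilon$ in Proposition 1 for the pair $\mu,\nu^n$ is at most $t_n\|\eta_n\|_\infty$, which tends to zero. In particular, $\mathsf D(\nu^n)^2\to\mathsf D(\mu)^2$.

*OT increments.* We claim that, along any subsequence,

$$\theta_n\to\theta\text{ in }\Theta\quad\Longrightarrow\quad W_n(\theta_n)\to\eta(\theta,\psi_\theta).\tag{9}$$

Let $\psi_n$ maximize $U_{\nu^n}(\theta_n,\cdot)$ on $\Psi$. Testing each dual problem with the maximizer of the other gives

$$\eta_n(\theta_n,\psi_{\theta_n})\le W_n(\theta_n)\le\eta_n(\theta_n,\psi_n).$$

Both $U_\mu(\theta_n,\cdot)$ and $U_{\nu^n}(\theta_n,\cdot)$ converge uniformly to $U_\mu(\theta,\cdot)$. Every cluster point of $\psi_{\theta_n}$ or $\psi_n$ therefore maximizes $U_\mu(\theta,\cdot)$, and so equals $\psi_\theta$ by Proposition 2. As $\Psi$ is compact, both sequences converge to $\psi_\theta$. Uniform convergence of $\eta_n$ to the continuous function $\eta$ now proves (9).

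*Upper bound.* Fix $\pi\in\Pi^\star(\mu)$. Proposition 1 with $(\nu,\rho)=(\mu,\nu^n)$ gives $\theta_n\to\theta_\pi$ such that $\Delta_n\le W_n(\theta_n)$. By (9),

$$\limsup_n\Delta_n\le\eta(\theta_\pi,\psi_\pi)\quad\text{for every }\pi\in\Pi^\star(\mu).$$

*Lower bound.* Choose $\pi_n\in\Pi^\star(\nu^n)$. Pass to a subsequence along which $\Delta_n$ tends to its lower limit and $\pi_n$ converges weakly, say to $\pi$. Then $\pi\in\Pi(\mu)$ and $J(\pi)=\lim\mathsf D(\nu^n)^2=\mathsf D(\mu)^2$, so $\pi\in\Pi^\star(\mu)$. Also $\theta_{\pi_n}\to\theta_\pi$.

Proposition 1 with $(\nu,\rho)=(\nu^n,\mu)$ gives $\theta_n$ such that $\Delta_n\ge W_n(\theta_n)$ and $\|\theta_n-\theta_{\pi_n}\|\to0$. Thus $\theta_n\to\theta_\pi$, and (9) yields

$$\liminf_n\Delta_n\ge\eta(\theta_\pi,\psi_\pi)\quad\text{for some }\pi\in\Pi^\star(\mu).$$

The two bounds prove the convergence and show that the minimum is attained. □

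### A.6 Proof of Theorem 4

The process $\mathbb G_n=\sqrt n(U_{\hat\mu^n}-U_\mu)$ is the empirical process of the pairs $(X_i,Y_i)$, indexed by the functions $\varphi_{\theta,\psi}(x)+\psi(y)$. By (6), Lemma 1 applies to these functions and to each summand. Since the two samples are independent,

$$\mathbb G_n\xrightarrow{d}\mathbb G\ \text{ in }\mathcal C(\Theta\times\Psi),\qquad\mathbb G(\theta,\psi)=G_{\mu_0}(\varphi_{\theta,\psi})+G_{\mu_1}(\psi),$$

with independent tight bridges. Since $\hat\mu^n\to\mu$ almost surely, $(\hat\mu^n,\mathbb G_n)\xrightarrow{d}(\mu,\mathbb G)$ in the Polish space $\mathfrak P\times\mathcal C(\Theta\times\Psi)$.

By Skorokhod's representation theorem, there are copies of these random elements that converge almost surely. The map $\nu\mapsto U_\nu$ is continuous, and so is $\mathsf D^2$, by Proposition 1 and (5). The copies therefore still satisfy $\mathbb G_n=\sqrt n(U_{\hat\mu^n}-U_\mu)$, and $\mathsf D(\hat\mu^n)^2$ keeps its law. Apply Theorem 3 to almost every realization, with $t_n=n^{-1/2}$. □

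### A.7 Proof of Corollary 1

The interior of $\mathcal X$ has full $\mu_0$-measure, so its closure is $\mathcal X$. Hence $\mathcal X$ is connected and Theorem 4 applies. The atoms have distinct norms, so Theorem 1 shows that $\boldsymbol A\mapsto\pi_{\boldsymbol A}$ is a bijection from $\operatorname{argmin}\Phi$ onto $\Pi^\star(\mu)$, with inverse $\pi\mapsto\boldsymbol A_\pi$.

Fix a corresponding pair $\boldsymbol A,\pi$. If the minimizer $T_{\boldsymbol A}(x)$ is unique, the same atom remains the minimizer near $x$. Thus, $\mu_0$-almost everywhere,

$$\nabla\varphi^{\boldsymbol A}(x)=-8\|T_{\boldsymbol A}(x)\|^2x-32\boldsymbol AT_{\boldsymbol A}(x).$$

As $\mu_1$ is centered, integration gives $\mathbb E_{\mu_0}[\nabla\varphi^{\boldsymbol A}(X)]=-a_\pi$.

Adding a function of $x$ and a function of $y$ to a cost adds the same functions to its optimal potentials. By (8) and Proposition 2, up to additive constants,

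$$\varphi_\pi=f_0+L_0^{\boldsymbol A}\ \text{ on }\mathcal X,\qquad\psi_\pi=f_1+L_1^{\boldsymbol A}\ \text{ on }\mathcal Y.$$

Brownian bridges are additive and vanish on constants, so substituting into Theorem 4 proves the claim. □

## B Auxiliary results

We state the textbook result on empirical processes used above.

**Lemma 1** (Lipschitz parametric classes)**.** *Let $T$ be a compact subset of the ball of radius $r$ in an $m$-dimensional normed space, where $m\ge1$. Let $(g_t)_{t\in T}$ be measurable functions with $|g_t|\le r$ and $|g_t-g_s|\le\|t-s\|$. If $P_n$ is the empirical measure of $n$ i.i.d. observations from $P$, then $t\mapsto\sqrt n(P_n-P)(g_t)$ converges in distribution in $\mathcal C(T)$ to $t\mapsto G_P(g_t)$. Moreover, for a universal constant $C$,*

$$\mathbb E\sup_{t\in T}|(P_n-P)(g_t)|\le Cr\sqrt{m/n}.$$

*Proof.* The set $T$ has a $\delta$-net with at most $(1+2r/\delta)^m$ points. The brackets $[g_t-\delta,g_t+\delta]$ at these points cover the class. Its bracketing entropy integral is therefore at most a universal multiple of $r\sqrt m$. The two conclusions are the bracketing central limit theorem and maximal inequality [16, Theorems 2.5.6 and 2.14.2]. □

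Finally, the choice of index classes does not affect the limit in Corollary 1. A tight bridge has continuous paths for the standard deviation semimetric, under which its index class is separable. Its additivity and invariance under constants therefore hold simultaneously over the class, and its law on any subclass is determined by the covariance.

In [9], the bridges are indexed by a bounded set of functions on $\mathcal Y$, and by sums of functions from a ball of smooth functions and a bounded Lipschitz parametric class. Tight bridges exist on those classes as well, by Lemma 1 and [16, Corollary 2.7.2 and Example 2.10.7].
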